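# One Equation Is Enough: A Short Proof That Regression Benefits From Colliders

Claude

*Autonomous unpublished manuscript*

## Abstract

A collider in a causal graph forces the optimal regressor to have zero conditional expectation given some of the covariates. Bouabid, Fawkes and Sejdinovic (2023) proved a lower bound on the risk saved by imposing this constraint on kernel ridge regression. We give a short scalar proof of their theorem, with the same assumptions and the same constant. The part of the prediction that violates the constraint is a weighted sum of the training labels. The weights are identically distributed, so the triangle inequality, applied to one of the linear equations that define them, bounds all of them from below. No trace or eigenvalue inequality is needed. We also show that the constant is optimal in general, refine it for a given kernel, and treat more general graphs.

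## 1 Introduction

Knowledge of how data were generated can improve prediction. Suppose that a centred target $Y$ and covariates $X_1, X_2$ form a collider $Y\to X_1\leftarrow X_2$. Then $Y$ is independent of $X_2$, and any component of a prediction that can be explained by $X_2$ alone is pure error. *Collider regression*, introduced by Bouabid et al. (2023), subtracts this component.

Their main result (Theorem 4.2 of their paper) quantifies the gain for kernel ridge regression. Its proof adapts an argument of Elesedy (2021). It builds a second kernel and its Gram matrix, and writes the gain as a quadratic form in the labels. It then applies three matrix lemmas: a formula for the mean of a quadratic form, a trace inequality, and an eigenvalue bound.

We show that all of these can be dispensed with. The idea is to keep both the test point and the training covariates random until the end. The subtracted component is then a sum $\sum_i w_iY^{(i)}$ of the labels, with weights that share one distribution. It is therefore enough to bound $w_1$, and the first equation of the ridge system does this in one line.

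Section 3 contains the complete proof. The later sections and the appendix give complements, on which that proof does not depend.

## 2 Background

**Regression notation.** Let $X$ take values in a Borel set $\mathcal X\subseteq\mathbb R^d$, and let $Y$ be real with $\mathbb E[Y^2]<\infty$. The training set $\mathcal D=\{\mathbf x,\mathbf y\}$ consists of $n$ independent copies $(X^{(i)},Y^{(i)})$ of $(X,Y)$. The pair $(X,Y)$ itself is the test point and is independent of $\mathcal D$. The generalisation gap between two regressors, which may depend on $\mathcal D$, is

$$\Delta(h,h')=\mathbb E\big[(Y-h(X))^2-(Y-h'(X))^2\mid\mathcal D\big].$$

For a real random variable $U$ we write $\|U\|=\mathbb E[U^2]^{1/2}$, where the expectation covers both the training set and the test point.

**Kernel ridge regression.** Let $k$ be a measurable positive semi-definite kernel on $\mathcal X$, and write $k_x=k(x,\cdot)$ and $M=\sup_xk(x,x)$. By Cauchy–Schwarz, $|k|\le M$. For $\lambda>0$, the ridge estimator in the reproducing kernel Hilbert space (RKHS) of $k$ is

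$$\hat f=\mathbf y^\top(\mathbf K+\lambda\mathbf I_n)^{-1}\boldsymbol k_{\mathbf x},\tag{1}$$

where $\mathbf K_{ij}=k(X^{(i)},X^{(j)})$ and $\boldsymbol k_{\mathbf x}=(k_{X^{(i)}})_{i\le n}$. This is the scaling of $\lambda$ used in the theorem of Bouabid et al. The entries of the inverse in (1) are bounded by $1/\lambda$, so when $M<\infty$ the weights, predictions and residuals below are all square-integrable.

**Conditional mean embeddings.** For a subvector $Z$ of $X$, fix a regular conditional distribution of $X$ given $Z$. Its conditional mean embedding is $\mu_{X|Z=z}=\mathbb E[k_X\mid Z=z]$. We only use its values,

$$\mu_{X|Z=z}(x')=\mathbb E[k(x',X)\mid Z=z].\tag{2}$$

## 3 Collider Regression

### 3.1 Setup

Let $X=(X_1,X_2)$, with $Y$ independent of $X_2$ and $\mathbb E[Y]=0$. We use only the consequence $\mathbb E[Y\mid X_2]=0$. Define

$$Eh(x_1,x_2)=\mathbb E[h(X)\mid X_2=x_2],\qquad P=\operatorname{Id}-E.$$

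Collider regression replaces $\hat f$ with $P\hat f$. The gain is expressed through

$$D=\mathbb E\big[\|\mu_{X|X_2}(X)\|^2_{L^2(X)}\big]=\iint\mu_{X|X_2=x_2}(x')^2\,\mathrm d\mathbb P_{X_2}(x_2)\,\mathrm d\mathbb P_X(x').\tag{3}$$

The middle expression is the notation of Bouabid et al. The integral spells out its meaning in their Appendix B.3: the conditioning value and the evaluation point are drawn independently.

### 3.2 The guarantee in a RKHS

**Theorem 3.1** (Bouabid et al., 2023, Theorem 4.2). *If $M<\infty$ and $\operatorname{Var}(Y\mid X)\ge\eta>0$ almost surely, then for all $n\ge1$ and $\lambda>0$,*

$$\mathbb E[\Delta(\hat f,P\hat f)]\ \ge\ \frac{\eta\,\mathbb E\big[\|\mu_{X|X_2}(X)\|^2_{L^2(X)}\big]}{(\sqrt nM+\lambda/\sqrt n)^2}.$$

*Proof.* Let $m_i=Ek_{X^{(i)}}(X)=\mu_{X|X_2}(X^{(i)})$, so that $\|m_i\|^2=D$ by (3). Let $w\in\mathbb R^n$ be the solution of

$$(\mathbf K+\lambda\mathbf I_n)\,w=m.\tag{4}$$

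By (1), the amount subtracted from the prediction at the test point is

$$S=E\hat f(X)=\sum_{i=1}^nw_iY^{(i)}.$$

Permuting the training points permutes the entries of $w$ and preserves the law of $(\mathbf x,X_2)$. Hence $\|w_i\|=\|w_1\|$ for every $i$.

Given $(\mathcal D,X_2)$, the variable $S$ is fixed and the residual $R=Y-P\hat f(X)$ has mean zero. Therefore

$$\mathbb E[\Delta(\hat f,P\hat f)]=\mathbb E[(R-S)^2-R^2]=\mathbb E[S^2].\tag{5}$$

Given $(\mathbf x,X_2)$, the weights are fixed and the labels are independent with variances at least $\eta$. Therefore

$$\mathbb E[S^2]\ \ge\ \mathbb E[\operatorname{Var}(S\mid\mathbf x,X_2)]\ \ge\ \eta\sum_{i=1}^n\|w_i\|^2=n\eta\|w_1\|^2.\tag{6}$$

Finally, apply the triangle inequality to the first equation of (4), using $|\mathbf K_{1j}|\le M$:

$$\sqrt D=\|m_1\|=\Big\|\lambda w_1+\sum_{j=1}^n\mathbf K_{1j}w_j\Big\|\ \le\ (\lambda+nM)\|w_1\|.\tag{7}$$

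Together, (5)–(7) give $\mathbb E[\Delta(\hat f,P\hat f)]\ge n\eta D/(nM+\lambda)^2$, which is the claim. $\square$

The proof explains the shape of the bound. In (7), $n$ weights of equal size, with bounded coefficients, have to add up to a quantity whose size does not depend on $n$. For fixed $\lambda$ and $D>0$, each weight is thus at least of order $1/n$. In (6), each weight carries its own independent label noise, for a total variance of order at least $n\cdot n^{-2}$.

### 3.3 Adapting the bound to the kernel

Inequality (7) treats every pair of training points as maximally similar. A measure of their average similarity is

$$\tau=\sup\big\{\mathbb E[g(X)k(X,X')g(X')]:\ \mathbb E[g(X)^2]\le1\big\},$$

where $X'$ is an independent copy of $X$. This is the norm of the integral operator of $k$ on $L^2(X)$. Since $|k|\le M$, we have $0\le\tau\le M$. Replacing (7) with a slightly longer estimate gives a stronger result, proved in Appendix A.1.

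**Proposition 3.2.** *Under the assumptions of Theorem 3.1,*

$$\mathbb E[\Delta(\hat f,P\hat f)]\ \ge\ \frac{n\eta D}{\big(\lambda+M+(n-1)\tau\big)^2}.$$

## 4 Extension to a more general DAG

Bouabid et al. (2023, Section 5) also consider directed acyclic graphs (DAGs) in which $Y$ has parents $X_3$. There $X=(X_1,X_2,X_3)$, and $Y$ is independent of $X_2$ given $X_3$. They note that their guarantees carry over after a shift by $f_0(x)=\mathbb E[Y\mid X_3=x_3]$. In our proof such a shift costs nothing, because it leaves the variance in (6) unchanged.

Put $Z=(X_2,X_3)$, $E'h(x)=\mathbb E[h(X)\mid Z=(x_2,x_3)]$ and $P'=\operatorname{Id}-E'$. Define $D'$ by (3) with $Z$ in place of $X_2$. Let $\hat g$ be the estimator (1) fitted to the centred labels $Y^{(i)}-f_0(X^{(i)})$.

**Proposition 4.1.** *In this setting, let $M<\infty$ and $\operatorname{Var}(Y\mid X)\ge\eta>0$ almost surely. For both $h=\hat f$ and $h=f_0+\hat g$,*

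$$\mathbb E[\Delta(h,f_0+P'h)]\ \ge\ \frac{n\eta D'}{(nM+\lambda)^2}.$$

The details are in Appendix A.2.

## 5 Examples

**Data generating process.** Let $Y,\xi\sim\mathcal N(0,1)$ and $X_2\sim\operatorname{Unif}\{1,\dots,N\}$ be independent, with $N\ge2$. Set $X_1=tY+X_2+\xi$ for some $t\ne0$. This is a collider with $\operatorname{Var}(Y\mid X)=1/(1+t^2)$, and we take $\eta$ to be this value.

**The constant in Theorem 3.1 is optimal.** Take $k\equiv M>0$. Then $\hat f$ is the constant $M\sum_iY^{(i)}/(nM+\lambda)$, so $E\hat f=\hat f$. Also $D=M^2$. By (5),

$$\mathbb E[\Delta(\hat f,P\hat f)]=\frac{nM^2}{(nM+\lambda)^2}=(1+t^2)\,\frac{n\eta D}{(nM+\lambda)^2}.$$

Letting $t\to0$ shows that the bound cannot be multiplied by any factor greater than one, whatever the values of $n$, $M$ and $\lambda$.

**The refinement can be large.** Take $k(x,x')=\mathbf 1\{x_2=x_2'\}$, for which $M=1$ and $D=1/N$. Cauchy–Schwarz gives

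$$\mathbb E[g(X)k(X,X')g(X')]=\sum_{z=1}^N\mathbb E\big[g(X)\mathbf 1\{X_2=z\}\big]^2\le\frac1N\,\mathbb E[g(X)^2],$$

with equality for constant $g$. Hence $\tau=1/N$. As $n\to\infty$ with $\lambda$ fixed, the bound of Theorem 3.1 is asymptotic to $\eta/(Nn)$. That of Proposition 3.2 is asymptotic to $\eta N/n$, which is larger by a factor $N^2$.

## 6 Discussion and Related Work

**The earlier proof.** Two ingredients of our argument come from earlier work. Identity (5) is the orthogonality argument of Bouabid et al. (2023, Proposition 4.1), whose analogue for group averaging is due to Elesedy and Zaidi (2021). Isolating the contribution of the label noise, as in (6), follows Elesedy (2021) and Bouabid et al. The denominator of the bound first appears in Elesedy's theorem on invariant kernel regression; see Elesedy (2023) for a revised statement.

What changes is the way the noise contribution is computed and bounded. The only previous proof of Theorem 3.1 that we know of is in Appendix B.3 of Bouabid et al., and it compares with ours as follows.

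| Task | Earlier proof | Present proof |
|---|---|---|
| Represent the gap | Second kernel $\langle Ek_x,Ek_{x'}\rangle_{L^2(X)}$, its Gram matrix $\mathbf J$, and the matrix $(\mathbf K+\lambda\mathbf I_n)^{-1}\mathbf J(\mathbf K+\lambda\mathbf I_n)^{-1}$ | The scalar $S$ |
| Extract the noise | Mean of a quadratic form (their Lemma A.4), then a trace comparison | Variance of an independent sum |
| Remove the inverses | Trace inequality of Mori (their Lemma A.5) and an eigenvalue bound (their Lemma A.6) | Symmetry and one triangle inequality |
| Identify the numerator | Evaluation of $\mathbb E[\operatorname{Tr}\mathbf J]$ | $\mathbb E[m_1^2]=D$ by definition |

**Linear functionals of ridge estimators.** It is standard to write a linear functional of $\hat f$ as a weighted sum of labels and to read off its variance. Tuo and Zou (2024) start from this representation. They obtain high-probability variance lower bounds for Sobolev-type kernels under regularity conditions on the design. Theorem 3.1 asks only for a bound in expectation, which lets us use the symmetry of the sample.

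**Classical inequalities.** Inequality (7) is a probabilistic relative of the bound on a matrix norm by row and column sums (Schur, 1911). We do not need that bound: once the coordinates of $w$ have equal norms, a single row suffices. The proof of Proposition 3.2 uses the usual device of bounding an inverse quadratic form by completing a square.

**Scope.** Like the original theorem, our results concern the exact projection. They do not account for the error made in estimating $P$, $P'$ or $f_0$ from data.

## 7 Conclusion

The guarantee for collider regression in a RKHS follows from the orthogonality of conditional expectation, the variance of an independent sum, and a triangle inequality for identically distributed weights. The ridge estimator enters only through the equation its weights satisfy. It would be natural to try the same argument on other regressors that are linear in the labels and symmetric in the training points.

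## A Supporting proofs

### A.1 Proof of Proposition 3.2

Keep $m$ and $w$ from the proof of Theorem 3.1. Put $\mathbf A=\mathbf K+\lambda\mathbf I_n$ and $c=\lambda+M+(n-1)\tau$. By (5) and (6), it suffices to show that $\|w_1\|\ge\sqrt D/c$. We may assume $D>0$.

Given $X_2$, we have $m_i=g(X^{(i)})$ for the fixed bounded function $g=\mu_{X|X_2}$. Applying the definition of $\tau$ and averaging over $X_2$ gives $\mathbb E[m_i\mathbf A_{ij}m_j]\le\tau D$ for $i\ne j$. On the diagonal, $\mathbb E[\mathbf A_{ii}m_i^2]\le(\lambda+M)D$. Summing over $i$ and $j$ gives $\mathbb E[m^\top\mathbf Am]\le cnD$.

Since $\mathbf A$ is positive definite and $\mathbf Aw=m$,

$$\begin{aligned}0&\le\mathbb E\big[(cw-m)^\top\mathbf A(cw-m)\big]\\&=c^2\,\mathbb E[w^\top m]-2cnD+\mathbb E[m^\top\mathbf Am]\\&\le c^2n\|w_1\|\sqrt D-cnD.\end{aligned}$$

The last line uses $\mathbb E[w_im_i]\le\|w_i\|\,\|m_i\|=\|w_1\|\sqrt D$. Dividing by $c^2n\sqrt D$ completes the proof. $\square$

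### A.2 Proof of Proposition 4.1

Let $m_i=\mu_{X|Z}(X^{(i)})$ and define $w$ by (4). Then $\|m_i\|^2=D'$, and the weights are identically distributed as before. Put

$$S=E'h(X)-f_0(X),\qquad R=Y-f_0(X)-P'h(X),$$

so that $Y-h(X)=R-S$. Conditional independence gives $\mathbb E[Y\mid Z]=f_0(X)$. Thus, given $(\mathcal D,Z)$, the variable $S$ is fixed and $R$ has mean zero. As in (5), the expected gap equals $\mathbb E[S^2]$.

Since $E'f_0=f_0$, we have

$$S=\sum_iw_iY^{(i)}-\begin{cases}f_0(X)&\text{if }h=\hat f,\\ \sum_iw_if_0(X^{(i)})&\text{if }h=f_0+\hat g.\end{cases}$$

In both cases the subtracted term is a function of $(\mathbf x,Z)$, so it does not affect $\operatorname{Var}(S\mid\mathbf x,Z)$. As in (6), we obtain $\mathbb E[S^2]\ge n\eta\|w_1\|^2$. As in (7), we obtain $\sqrt{D'}\le(\lambda+nM)\|w_1\|$. Combining the two proves the claim. $\square$
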